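# Delay-Independent Convergence of Gradient Descent-Ascent Dynamics under Two-Sided PŁ Conditions: The Order of Messages Matters

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when continuous-time gradient descent-ascent converges regardless of the step sizes and the communication delays, if each player knows its own state but sees its opponent late. The objective is smooth and satisfies the two-sided Polyak-Łojasiewicz (PŁ) condition with constant $\mu$. The answer depends on $\rho=\ell^2/\mu^2$, where $\ell$ is the Lipschitz constant of the coupling. If messages arrive in the order in which they were sent, convergence is guaranteed exactly when $\rho<1$, even for unbounded delays. If messages may overtake one another, the duality gap still vanishes when $\rho<1/2$. It also vanishes for all $\rho<1$ if the saddle point is unique or one player's problem is $\mu$-strongly convex. In general, however, reordering strictly lowers the threshold. We construct a smooth problem with $\rho\le0.96$ on which bounded out-of-order delays keep the duality gap at a positive constant forever. Ignoring the overtaken messages restores exponential convergence.**

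***Index Terms*—Gradient descent-ascent, Polyak-Łojasiewicz condition, delay-independent stability, asynchronous algorithms.**

## I. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n}f(x,y),\tag{1}$$

where $f$ satisfies the two-sided PŁ condition but need not be convex in $x$ or concave in $y$. Do and Doan [1] proved that gradient descent-ascent solves (1) under a constant delay $\tau$, using two widely separated step sizes that both shrink like $1/\tau$.

One of their motivations is communication between machines. If $x$ and $y$ are stored on different machines, then each player knows its own variable, and only the opponent's variable is stale. It is then unclear that the step sizes have to shrink at all. We therefore ask: *for which two-sided PŁ problems are all communication delays harmless, for all step sizes?*

For strongly convex-strongly concave problems, the answer is a classical small-gain condition, which is indifferent to the order in which messages arrive. We show that under the PŁ condition the answer depends on that order.

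**Main contributions.** Let $\rho=\ell^2/\mu^2$ be the coupling ratio defined in Section II, and suppose that each player knows its own state. The table gives the value of $\rho$ below which the duality gap is guaranteed to vanish for all step sizes and all communication delays.

| Two-sided PŁ problems | Messages in order | Messages in any order |
|---|---|---|
| with a unique saddle point | exactly $1$ | exactly $1$ |
| $\mu$-strongly convex in $x$ or $\mu$-strongly concave in $y$ | exactly $1$ | exactly $1$ |
| all | exactly $1$ | between $1/2$ and $0.96$ |

The last row is the main result. We do not determine the exact value of its second entry.

For ordered messages we also obtain a convergence exponent that is asymptotically optimal for long delays, and we allow computation delays, which covers the dynamics of [1] when $\rho$ is small enough. For general-sum PŁ games, the two thresholds are exactly $1$ and $0$. All results are in continuous time.

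### A. Related works

**Min-max optimization.** Linear convergence under the two-sided PŁ condition was obtained with separated time scales in [2], [3]. Without separation, the undelayed flow can cycle [4]. In nonconvex-PŁ problems, the step-size ratio may have to be quadratic in the condition number [5]. The method of [6] exploits weak coupling in two-sided PŁ problems, but it is a different algorithm and has no delays.

**Optimization under delays.** The guarantees of [1], and those of [7] for convex-concave problems, use step sizes that depend on a delay bound. Delay-independent convergence goes back to Chazan and Miranker [8]. It holds for contractions in a block-maximum norm, with messages in any order [9, Ch. 6]. Such contractions have a unique fixed point, whereas PŁ problems may have a continuum of solutions.

The closest recent work is [10], where players take many local steps against an outdated opponent between synchronization rounds. It treats strongly convex-strongly concave games in discrete time, and its weakly coupled regime is $\rho\le1/16$ in our notation. We know of no earlier delay-independent threshold for two-sided PŁ problems, and of no earlier example in this class that separates ordered from unordered messages.

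## II. Gradient Descent-Ascent Dynamics with Communication Delays

For step sizes $\alpha,\beta>0$, we study

$$\begin{aligned}\dot x(t)&=-\alpha\nabla_xf\big(x(t-h_1(t)),\,y(s_1(t))\big),\\ \dot y(t)&=\beta\nabla_yf\big(x(s_2(t)),\,y(t-h_2(t))\big).\end{aligned}\tag{2}$$

The *computation delays* $h_i(t)\in[0,h]$ and the *time stamps* $s_i(t)\le t$ are measurable, and we always assume $s_i(t)\to\infty$. Messages are *ordered* if $s_1$ and $s_2$ are nondecreasing. The delays are *bounded by* $\tau$ if $t-s_i(t)\le\tau$. Our main case is $h=0$, while the model of [1] is $h_i(t)=\tau$ and $s_i(t)=t-\tau$.

The history on $(-\infty,0]$ is Lipschitz and is constant before some time. Under Assumption II.1 below, Picard iteration gives a unique global, locally Lipschitz solution, which satisfies (2) almost everywhere. We write $z=(x,y)$, $\hat x(t)=x(s_2(t))$ and $\hat y(t)=y(s_1(t))$.

**Main ideas of technical analysis.** Put $\Phi(x)=\max_yf(x,y)$, $\Psi(y)=\min_xf(x,y)$, and

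$$U=f-\Psi,\qquad V=\Phi-f,\qquad \Delta=U+V=\Phi-\Psi.\tag{3}$$

The duality gap $\Delta$ dominates both Lyapunov functions $V_1,V_2$ of [1].

As in Łojasiewicz's length argument [11], the maximizing player pays for the distance it travels with a decrease of $\sqrt V$. That quantity is replenished only by the motion of $\hat x$. With ordered messages, $\hat x$ traverses the path of $x$ at most once, which gives a small-gain inequality between path lengths. With reordering, the same piece of path can be replayed many times. Our counterexample uses such replays to push each player along a level set of the gap.

We use two assumptions throughout.

**Assumption II.1.** *The function $f$ is differentiable, and there are $L,\ell>0$ such that for all $x,x',y,y'$,*

$$\begin{aligned}\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L\|x-x'\|+\ell\|y-y'\|,\\ \|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le \ell\|x-x'\|+L\|y-y'\|.\end{aligned}$$

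**Assumption II.2** (two-sided PŁ). *The sets $\mathcal X^\star(y)=\arg\min f(\cdot,y)$ and $\mathcal Y^\star(x)=\arg\max f(x,\cdot)$ are nonempty, and for some $\mu\in(0,L]$,*

$$\|\nabla_xf\|^2\ge2\mu U,\qquad\|\nabla_yf\|^2\ge2\mu V.\tag{4}$$

**Definition 1.** *The coupling ratio is $\rho=\ell^2/\mu^2$.*

Unequal PŁ constants reduce to this case by rescaling $x$, and then $\rho=\ell^2/(\mu_x\mu_y)$. By (4), every stationary point $z^\star$ is a saddle point, and

$$\Delta(z)\le\frac{(L+\ell)^2}{2\mu}\|z-z^\star\|^2.\tag{5}$$

We also use the quadratic growth of smooth PŁ functions [12, Theorem 2 and its proof]:

$$U(x,y)\ge\frac\mu2\operatorname{dist}(x,\mathcal X^\star(y))^2,\qquad V(x,y)\ge\frac\mu2\operatorname{dist}(y,\mathcal Y^\star(x))^2.\tag{6}$$

The following is a form of the Danskin-type lemma in [13].

**Lemma II.1.** *The function $\Phi$ is continuously differentiable, with $\nabla\Phi(x)=\nabla_xf(x,y')$ for every $y'\in\mathcal Y^\star(x)$. The symmetric statement holds for $\Psi$, and*

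$$\|\nabla_xV\|^2\le2\mu\rho V,\qquad\|\nabla_yU\|^2\le2\mu\rho U.\tag{7}$$

*Proof.* Let $y'\in\mathcal Y^\star(x)$. Since $\nabla_yf(x,y')=0$, (4) gives
$$0\le\Phi(x')-f(x',y')\le\frac{\ell^2}{2\mu}\|x'-x\|^2.$$
This proves differentiability and the formula for $\nabla\Phi$. Hence $\|\nabla_xV(x,y)\|\le\ell\operatorname{dist}(y,\mathcal Y^\star(x))$, and (6) gives (7). Applying (7) at $(x',y')$ and letting $x'\to x$ shows that $\nabla\Phi$ is continuous. The argument for $\Psi$ is the same. □

## III. Main results

Our first lemma compares the distances traveled by the two players. Define

$$k_\beta(\lambda)=\sqrt{\big(1-2\beta^2L^2h^2\big)\Big(1-\frac{2\lambda}{\beta\mu}\Big)},$$

and define $k_\alpha(\lambda)$ likewise.

**Lemma III.1.** *Suppose that Assumptions II.1–II.2 hold, messages are ordered, $\beta Lh\le1/2$, and $0\le\lambda<\beta\mu/2$. If $\lambda>0$, suppose that the delays are bounded by $\tau$. If $\lambda=0$, read $e^{\lambda\tau}$ as $1$. Then for all $T>0$,*

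$$k_\beta(\lambda)\int_0^Te^{\lambda t}\|\dot y\|\,dt\le C_y+\sqrt\rho\,e^{\lambda\tau}\int_{-\infty}^Te^{\lambda t}\|\dot x\|\,dt,\tag{8}$$

*where $C_y$ does not depend on $T$. For a constant history, $C_y=\sqrt{2V(z(0))/\mu}$. The same holds with the players exchanged.*

*Proof.* Let $I(t)=\int_{t-h}^t\|\dot y(r)\|^2dr$. For $q\in\mathbb R^m$, set

$$E(t,q)=V(q,y(t))+J(t),\qquad J(t)=\beta L^2h\int_{t-h}^t(r-t+h)\|\dot y(r)\|^2dr.$$

Write $\dot y=\beta(g+d)$ with $g=\nabla_yf(\hat x(t),y(t))$. The Cauchy-Schwarz inequality gives $\|d\|^2\le L^2hI$. Moreover,

$$\langle g,\dot y\rangle=\frac\beta2\|g\|^2+\frac{\|\dot y\|^2}{2\beta}-\frac\beta2\|d\|^2,\qquad\dot J=\beta L^2h\big(h\|\dot y\|^2-I\big).$$

Since $\beta\mu h\le1/2$, we have $\beta\mu J\le\beta L^2hI/2$. Let $\partial_t$ denote differentiation with $q$ frozen. These relations and (4) give, for almost every $t$,

$$\partial_tE(t,\hat x(t))=-\langle g,\dot y\rangle+\dot J\le-\beta\mu E-\frac{1-2\beta^2L^2h^2}{2\beta}\|\dot y\|^2.$$

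Fix $\varepsilon>0$ and put $S=\sqrt{2E/\mu+\varepsilon^2}$. At $q=\hat x(t)$, the last inequality and the arithmetic-geometric mean inequality yield

$$\begin{aligned}\partial_tS+\lambda S&\le-\frac{\beta\mu-2\lambda}2S-\frac{1-2\beta^2L^2h^2}{2\beta\mu S}\|\dot y\|^2+\frac{\beta\mu\varepsilon}2\\&\le-k_\beta(\lambda)\|\dot y\|+\frac{\beta\mu\varepsilon}2.\end{aligned}\tag{9}$$

By (7), $S(t,\cdot)$ is $\sqrt\rho$-Lipschitz.

Because $\hat x$ may jump, we integrate (9) through a partition. Let $F=e^{\lambda t}S$, $t_j=jT/N$ and $q_j=\hat x(t_j)$. Then

$$F(T,q_N)-F(0,q_0)=\sum_{j<N}\big[F(t_j,q_{j+1})-F(t_j,q_j)\big]+\sum_{j<N}\int_{t_j}^{t_{j+1}}\partial_tF(t,q_{j+1})\,dt.$$

The $j$th bracket is at most

$$\sqrt\rho\,e^{\lambda t_j}\int_{s_2(t_j)}^{s_2(t_{j+1})}\|\dot x(r)\|\,dr\le\sqrt\rho\,e^{\lambda\tau}\int_{s_2(t_j)}^{s_2(t_{j+1})}e^{\lambda r}\|\dot x(r)\|\,dr.$$

These intervals do not overlap, because $s_2$ is nondecreasing. The first sum is therefore bounded by the last term of (8).

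The function $\hat x$ is continuous off a countable set, and $\partial_tF$ is locally bounded and continuous in $q$. By dominated convergence, the second sum tends to $\int_0^T\partial_tF(t,\hat x(t))\,dt$ as $N\to\infty$. Now use (9) and $F\ge0$, and let $\varepsilon\to0$. This gives (8) with $C_y=\sqrt{2E(0,\hat x(0))/\mu}$. □

For unordered messages we use a standard comparison argument of Halanay type [14].

**Lemma III.2.** *Let $P,Q:\mathbb R\to[0,\infty)$ be continuous, and bounded on $(-\infty,0]$. Let $a,b,\gamma_1,\gamma_2>0$ with $\gamma_1\gamma_2<1$, and suppose that for $t\ge0$,*

$$\begin{aligned}P(t)&\le e^{-at}P(0)+\gamma_1\int_0^tae^{-a(t-r)}Q(s_1(r))\,dr,\\ Q(t)&\le e^{-bt}Q(0)+\gamma_2\int_0^tbe^{-b(t-r)}P(s_2(r))\,dr.\end{aligned}\tag{10}$$

*Then $P,Q\to0$. The decay is exponential if the delays are bounded.*

*Proof.* The suprema over $(-\infty,T]$ satisfy $\bar P_T\le\bar P_0+\gamma_1\bar Q_T$ and $\bar Q_T\le\bar Q_0+\gamma_2\bar P_T$, so $P$ and $Q$ are bounded. Since $s_i(t)\to\infty$,
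$$\limsup P\le\gamma_1\limsup Q\le\gamma_1\gamma_2\limsup P,$$
and both limits vanish.

If the delays are bounded by $\tau$, then $e^{\sigma t}P$ and $e^{\sigma t}Q$ satisfy (10) with rates $a-\sigma$, $b-\sigma$ and gains $\gamma_1e^{\sigma\tau}a/(a-\sigma)$, $\gamma_2e^{\sigma\tau}b/(b-\sigma)$. They are therefore bounded for small $\sigma>0$. □

We can now treat ordered messages.

**Theorem III.3.** *Suppose that Assumptions II.1–II.2 hold and messages are ordered.*

*(a) If $h=0$ and $\rho<1$, then for all $\alpha,\beta>0$, every solution of (2) has finite length and converges to a saddle point. For a constant history,*

$$\int_0^\infty\big(\|\dot x\|+\|\dot y\|\big)dt\le\frac2{1-\sqrt\rho}\sqrt{\frac{\Delta(z(0))}\mu}.\tag{11}$$

*(b) Let the delays be bounded by $\tau$, and let $\max(\alpha,\beta)Lh\le1/2$. If $0<\lambda<\mu\min(\alpha,\beta)/2$ and*

$$\rho\,e^{2\lambda\tau}<k_\alpha(\lambda)k_\beta(\lambda),\tag{12}$$

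*then $\|z(t)-z^\star\|=O(e^{-\lambda t})$ for some saddle point $z^\star$, and $\Delta(z(t))=O(e^{-2\lambda t})$. Such a $\lambda$ exists whenever $h=0$ and $\rho<1$.*

**Remark III.1.** *The bound (11) involves neither the delays, nor the step sizes, nor $L$.*

*Part (b) also applies to the dynamics of [1], where $h=\tau$. If $\rho\le1/2$, take $\alpha=\beta=1/(4L\tau)$ and $\lambda=\mu/(32L\tau)$. Then (12) follows from $e^{1/16}/2<21/32$, so the gap decays with exponent $\mu/(16L\tau)$ on a single time scale. The exponent in [1, Eq. (20)], which does not require weak coupling, is $\mu^8/(2^{15}L^8\tau)$.*

*Proof.* In (a), take $\lambda=0$, so that $k_\alpha=k_\beta=1$ and (12) holds. In both cases, let $X_T=\int_0^Te^{\lambda t}\|\dot x\|dt$ and $Y_T=\int_0^Te^{\lambda t}\|\dot y\|dt$. The history has finite length, so Lemma III.1 gives

$$k_\alpha(\lambda) X_T\le C+\sqrt\rho\,e^{\lambda\tau}Y_T,\qquad k_\beta(\lambda) Y_T\le C+\sqrt\rho\,e^{\lambda\tau}X_T,$$

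with $C$ independent of $T$. By (12), $X_T$ and $Y_T$ are bounded. Hence $z(t)$ has a limit $z^\star$, and $\|z(t)-z^\star\|\le e^{-\lambda t}(X_\infty+Y_\infty)$.

The right side of (2) tends to $(-\alpha\nabla_xf(z^\star),\beta\nabla_yf(z^\star))$. This limit is zero because $\dot z$ is integrable. Thus $z^\star$ is a saddle point, and (5) bounds the gap. For (11), add the two versions of (8) and use $\sqrt U+\sqrt V\le\sqrt{2\Delta}$. □

Next we allow messages to arrive in any order.

**Theorem III.4.** *Suppose that Assumptions II.1–II.2 hold, $h=0$, and one of the following is true:*

*(a) $\rho<1/2$;*

*(b) $\rho<1$ and the saddle point is unique;*

*(c) $\rho<1$, and $f$ is $\mu$-strongly concave in $y$ or $\mu$-strongly convex in $x$.*

*Then $\Delta(z(t))\to0$ for all step sizes, time stamps and histories. The decay is exponential if the delays are bounded.*

*Proof.* A saddle point $(x^\star,y^\star)$ exists by Theorem III.3, applied without delays. Put $A=\Phi-f(x^\star,y^\star)$ and $B=f(x^\star,y^\star)-\Psi$. These functions are nonnegative, and $\Delta(x,y)=A(x)+B(y)$.

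For $y'\in\mathcal Y^\star(x)$, Lemma II.1 and (4) give
$$\|\nabla\Phi(x)\|^2\ge2\mu U(x,y')=2\mu\big(A(x)+B(y')\big).$$
Using $2\langle g,g'\rangle\ge\|g\|^2-\|g-g'\|^2$, we obtain

$$\frac d{dt}A(x)=-\alpha\langle\nabla\Phi(x),\nabla_xf(x,\hat y)\rangle\le-\alpha\mu\big(A(x)+B(y')\big)+\frac\alpha2\|\nabla_xV(x,\hat y)\|^2.\tag{13}$$

*Case (a).* By (7), $\|\nabla_xV(x,\hat y)\|^2\le2\mu\rho\,(A(x)+B(\hat y))$. Hence

$$\frac d{dt}A(x)\le-\alpha\mu\big[(1-\rho)A(x)-\rho B(\hat y)\big],$$

and symmetrically for $B$. After integration, Lemma III.2 applies with $\gamma_1=\gamma_2=\rho/(1-\rho)<1$.

*Case (b).* If $y'\in\mathcal Y^\star(x^\star)$, then $\nabla_xf(x^\star,y')=\nabla\Phi(x^\star)=0$, so $(x^\star,y')$ is a saddle point. Thus $\mathcal Y^\star(x^\star)=\{y^\star\}$, and likewise $\mathcal X^\star(y^\star)=\{x^\star\}$. The same inner-product inequality, with (4) and (6), gives

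$$\frac d{dt}U(x,y^\star)\le-\alpha\mu U(x,y^\star)+\frac{\alpha\ell^2}2\|\hat y-y^\star\|^2\le-\alpha\mu\big[U(x,y^\star)-\rho V(x^\star,\hat y)\big].$$

The symmetric inequality holds for $V(x^\star,y)$. Apply Lemma III.2 with $\gamma_1=\gamma_2=\rho$, and then (6) and (5).

*Case (c).* By symmetry, assume strong concavity in $y$. Define

$$W_q(y)=\frac\mu2\|y-q\|^2-\frac{B(q)}\rho,\qquad W(y)=\sup_{q\in\mathbb R^n}W_q(y).$$

We have $B(q)\ge V(x^\star,q)\ge\frac\mu2\|q-y^\star\|^2$ and $\rho<1$. So $W$ is finite and convex, hence continuous. Taking $q=y^\star$ gives $W(y)\ge\frac\mu2\|y-y^\star\|^2$. Taking $q=y'\in\mathcal Y^\star(x)$ gives

$$\|\nabla_xV(x,\hat y)\|^2\le\ell^2\|\hat y-y'\|^2\le2\mu\big(\rho W(\hat y)+B(y')\big).$$

The terms $B(y')$ cancel in (13), leaving $\frac d{dt}A(x)\le-\alpha\mu[A(x)-\rho W(\hat y)]$.

For each fixed $q$, strong concavity gives

$$\frac d{dt}W_q(y)\le\beta\mu\Big[f(\hat x,y)-f(\hat x,q)-\frac\mu2\|y-q\|^2\Big]\le\beta\mu\big[A(\hat x)-W_q(y)\big],$$

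because $f(\hat x,y)-f(\hat x,q)\le A(\hat x)+B(q)$ and $B\le B/\rho$. Integrate this inequality and take the supremum over $q$. Then (10) holds for $A(x(t))$ and $W(y(t))$, with $\gamma_1=\rho$ and $\gamma_2=1$. Finally, $B(y)=\Delta(x^\star,y)=O(W(y))$ by (5). □

We now show that the additional hypotheses in (b) and (c) cannot simply be dropped. Identify $\mathbb R^2$ with $\mathbb C$, let $c=3/5$, and start from

$$f_0(u,v)=\tfrac12\|u\|^2+c\langle u,v\rangle-\tfrac12\|v\|^2,\qquad u,v\in\mathbb R^2.$$

With $\Phi_0=\frac{1+c^2}2\|u\|^2$ and $\Psi_0=-\frac{1+c^2}2\|v\|^2$, we have

$$\begin{aligned}\Phi_0-f_0&=\tfrac12\|cu-v\|^2=\tfrac12\|\nabla_vf_0\|^2,\\ f_0-\Psi_0&=\tfrac12\|u+cv\|^2=\tfrac12\|\nabla_uf_0\|^2.\end{aligned}\tag{14}$$

We will add a small ripple that turns the radial part of $\nabla_vf_0$ through a right angle, into a new direction $\phi$, while almost preserving its length. The turn is spread over many length scales, as in the logarithmic twists of John [15].

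Fix a smooth function $w$, compactly supported in $(-c,1/c)$, such that

$$w=\pi/2\ \text{ near }p=1,\qquad|(1-cp)w'(p)|\le1.29\,c.\tag{15}$$

To see that $w$ exists, use the variable $-\ln(1-cp)$, in which (15) bounds the slope by $1.29$. The interval $(-c,1)$ then has length $\ln3.4$, and $1.29\ln3.4>1.578>\pi/2$. The interval $(1,1/c)$ has infinite length. Set

$$\ell_0^2=c^2(1+1.29^2)=0.959076.$$

Fix also a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\zeta(+\infty)=1$. Let $\delta>0$ be small, $\eta\in[0,\delta^2]$, $a\in[0,1]$ and $|\phi|\le1/2$. For $v\ne0$, define

$$\nu=\frac v{\|v\|},\qquad\xi=(\|v\|-1,\phi),\qquad p=\cos\eta\,\langle u,e^{i\eta}\nu\rangle,$$

$$b=a\,\zeta(-\delta\ln\|\xi\|)\big(1-\zeta(\delta\|u\|)\big),$$

$$\Gamma(p,b)=(1-cp)\big(1-\cos(bw(p)),\ \sin(bw(p))\big),$$

$$H_\eta(u,v,\phi,a)=\langle\xi,\Gamma(p,b)\rangle.\tag{16}$$

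The function $H_\eta$ vanishes when $a=0$. It also vanishes outside the compact set

$$K=\{(u,v,\phi):\|u\|\le2/\delta,\ \|\xi\|\le e^{-1/\delta},\ p\in\operatorname{supp}w\}.$$

Extend it by zero to $v=0$, and $1$-periodically in $\phi$. Each cutoff is constant near the point where its argument is singular, so $H_\eta$ is smooth with bounded derivatives.

**Lemma III.5.** *Let $g=f_0+H_\eta$, and let $\partial$ denote the gradient in $(v,\phi)$. For small $\delta$, the following hold on $K$:*

$$\|cu-v\|\ge d_0,\qquad\|u+cv\|\ge d_0,\qquad|H_\eta|+\|\nabla_uH_\eta\|=O(\delta),$$

$$\|\partial g\|=\|cu-v\|+O(\delta),\qquad\|D_u\partial g\|\le\ell_0+O(\delta).$$

*Here $d_0>0$ and the implied constants do not depend on $\delta,\eta,a$.*

*Proof.* Since $|e^{i\eta}\cos\eta-1|=\sin\eta\le\delta^2$, on $K$ we have $p=\langle u,\nu\rangle+O(\delta)$ and $\nabla_up=\nu+O(\delta^2)$. Projecting on $\nu$ gives
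$$\|cu-v\|\ge1-cp-O(\delta),\qquad \|u+cv\|\ge p+c-O(\delta).$$
Both are bounded away from zero, because $\operatorname{supp}w$ is a compact subset of $(-c,1/c)$.

The function $\Gamma$ does not depend on $\delta$, and its derivatives of order at most two are bounded on $\mathbb R\times[0,1]$. On $K$, the definitions give

$$\|\xi\|=O(\delta^2),\qquad\|\partial p\|=O(1/\delta),\qquad\|D_u\partial p\|=O(1),$$

$$\|\nabla_ub\|=O(\delta),\qquad\|\xi\|\big(\|\partial b\|+\|D_u\partial b\|\big)=O(\delta).$$

The bounds on $H_\eta$ and $\nabla_uH_\eta$ follow. Next,

$$\partial H_\eta=\Gamma_1\,\partial\xi_1+\Gamma_2\,\partial\xi_2+\langle\xi,\Gamma_p\rangle\,\partial p+\langle\xi,\Gamma_b\rangle\,\partial b,$$

where $\Gamma_p,\Gamma_b$ are partial derivatives. By the estimates above, the last two terms and their $u$-derivatives are $O(\delta)$.

Use the orthonormal frame $\partial\xi_1=(\nu,0)$, $\partial\xi_2=(0,1)$, $(i\nu,0)$ of $\mathbb R^2\times\mathbb R$, which does not depend on $u$. Put

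$$Z(p,b)=(cp-1,0)+\Gamma(p,b)=(1-cp)\big(-\cos(bw),\ \sin(bw)\big).$$

In this frame, for every unit vector $u'$,

$$\partial g=\big(Z,\ c\langle u,i\nu\rangle\big)+O(\delta),\qquad(D_u\partial g)u'=\big(Z_p\langle u',\nu\rangle,\ c\langle u',i\nu\rangle\big)+O(\delta).$$

We have $\|Z\|=|1-cp|$, which gives the estimate of $\|\partial g\|$. By (15),
$$\|Z_p\|^2=c^2+(1-cp)^2b^2w'(p)^2\le\ell_0^2.$$
Together with $c\le\ell_0$, this gives the estimate of $\|D_u\partial g\|$. □

**Theorem III.6.** *Let $\alpha,\beta>0$ and $h=0$. There is an $f\in C^\infty(\mathbb R^3\times\mathbb R^3)$ that satisfies Assumptions II.1–II.2 with $\rho\le0.96$ and has the following property. For some history, and some periodic, piecewise constant delays $t-s_i(t)$ taking finitely many values, the solution of (2) satisfies*

$$\Delta(z(t))=34/25\qquad\text{for all }t\ge0.$$

**Remark III.2.** *Suppose that each player keeps only the newest state it has received, so that $s_i(t)$ becomes $\sup_{0\le r\le t}s_i(r)$. By Theorem III.3, the dynamics with the same function and step sizes then converge exponentially from every history. The example needs a very large $L$ and very long delays, and we have not tried to optimize either.*

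*Proof. Step 1: the function.* Write $x=(u,\theta_1)$ and $y=(v,\theta_2)$ in $\mathbb R^2\times\mathbb R$. For small $\delta$, choose $\eta_1,\eta_2\in(0,\delta^2]$ with $\alpha\sin\eta_1=\beta\sin\eta_2$. Put

$$\omega=c\beta\sin\eta_2,\quad\sigma_1=\alpha(1-c\cos\eta_1),\quad\sigma_2=\beta(1-c\cos\eta_2),\quad R=\frac{\theta_2}{\sigma_2}-\frac{\theta_1}{\sigma_1}.$$

For $\varepsilon>0$, which will be chosen after all these parameters, define

$$\begin{aligned}f(x,y)=f_0(u,v)&+H_{\eta_2}\big(u,v,\theta_2-\varepsilon\theta_1,\zeta(\varepsilon R)\big)\\&-H_{\eta_1}\big(-v,u,\theta_1-\varepsilon\theta_2,\zeta(-\varepsilon R)\big).\end{aligned}\tag{17}$$

This function is smooth and has a bounded Hessian.

*Step 2: the constants.* On a neighborhood of $\{R\ge0\}$, the last term of (17) vanishes. In the middle term, every derivative in $\theta_1$ carries a factor $\varepsilon$, and so does every derivative that falls on $\zeta(\varepsilon R)$. Take $\varepsilon$ so small that these contributions to $\nabla f$ and $\nabla^2_{xy}f$ have norm at most $\delta$.

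Where the first three arguments of $H_{\eta_2}$ lie outside the periodic extension of $K$, we have $f=f_0$ locally. Where they lie in it, Lemma III.5 applies, and the lower bound $d_0$ turns its additive errors into relative errors. By (14), on $\{R\ge0\}$,

$$\begin{aligned}\Phi_0-f&=\tfrac{1+O(\delta)}2\|cu-v\|^2,&\qquad\|\nabla_yf\|&=(1+O(\delta))\|cu-v\|,\\ f-\Psi_0&=\tfrac{1+O(\delta)}2\|u+cv\|^2,&\|\nabla_xf\|&=(1+O(\delta))\|u+cv\|,\end{aligned}$$

and $\|\nabla^2_{xy}f\|\le\ell_0+O(\delta)$.

The substitution $(u,v)\mapsto(-v,u)$ changes the sign of $f_0$ and exchanges $\|cu-v\|$ with $\|u+cv\|$. The same estimates therefore hold on $\{R\le0\}$.

It follows that $\Phi=\Phi_0$, attained at $v=cu$, and that $\Psi=\Psi_0$, attained at $u=-cv$. Both assumptions hold with $\mu=1-O(\delta)$ and $\ell=\ell_0+O(\delta)$. Fix $\delta$ so small that $\rho\le0.96$ and that $w=\pi/2$ on a neighborhood of $[\cos(\delta^2),1]$.

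*Step 3: the delays.* We claim that the helices

$$x(t)=(e^{i\omega t},\sigma_1t),\qquad y(t)=(e^{i\omega t},\sigma_2t)\tag{18}$$

solve (2) for suitable time stamps. Consider the numbers $r>2/\varepsilon$ with $e^{-i\omega r}=e^{i\eta_2}$. They form an arithmetic progression with step $2\pi/\omega$. At the point $(x(t-r),y(t))$ we have

$$R=r,\qquad u=e^{i\eta_2}v,\qquad\theta_2-\varepsilon\theta_1=(\sigma_2-\varepsilon\sigma_1)t+\varepsilon\sigma_1r.$$

We also require $\varepsilon$ to satisfy $2\pi\varepsilon\max(\sigma_1,\sigma_2)/\omega<e^{-2/\delta}$. For a long enough finite initial segment of the progression, the points $\varepsilon\sigma_1r$ then divide $\mathbb R/\mathbb Z$ into arcs shorter than $e^{-2/\delta}$.

Let $r(t)$ be the element of this segment that brings $\theta_2-\varepsilon\theta_1$ closest to an integer, taking the smallest in case of a tie. This function is periodic and piecewise constant. Set $s_2(t)=t-r(t)$.

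*Step 4: the trajectory.* At $(\hat x(t),y(t))$, the representative $\phi$ of $\theta_2-\varepsilon\theta_1$ modulo $1$ satisfies $|\phi|<e^{-2/\delta}$. Near this point we therefore have $b=1$ and $w(p)=\pi/2$, so

$$f=f_0+(1-cp)\big(\|v\|-1+\phi\big).$$

At the point itself, $p=\cos\eta_2$ is maximal as a function of $v$, so $\nabla_vp=0$. Hence

$$\nabla_vf=ce^{i\eta_2}v-v+(1-c\cos\eta_2)v=ic\sin\eta_2\,v,\qquad\partial_{\theta_2}f=1-c\cos\eta_2.$$

Thus $\beta\nabla_yf(\hat x(t),y(t))=(i\omega v,\sigma_2)=\dot y(t)$.

Construct $s_1$ in the same way, from the numbers $r>2/\varepsilon$ with $-e^{-i\omega r}=e^{i\eta_1}$ and the phase $\theta_1-\varepsilon\theta_2$. At $(x(t),\hat y(t))$ we have $R=-r$ and $-v=e^{i\eta_1}u$. Near this point, $-f=f_0(-v,u)+H_{\eta_1}(-v,u,\theta_1-\varepsilon\theta_2,1)$. The same calculation gives $-\alpha\nabla_xf=(i\omega u,\sigma_1)=\dot x(t)$.

Take (18) as the history back to the largest delay, and hold it constant before that. Along this solution $\|u\|=\|v\|=1$, so $\Delta=1+c^2=34/25$. □

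## IV. Examples

We close with two examples that can be solved exactly. In both, $h=0$ and the step sizes $\alpha,\beta>0$ are arbitrary.

**Sharpness of the threshold and the exponent.** Let
$$f(x,y)=\tfrac\mu2x^2+\ell xy-\tfrac\mu2y^2$$
on $\mathbb R\times\mathbb R$. This function belongs to all three classes in the table of Section I.

Suppose first that $\rho\ge1$. Let the players exchange states at times $0=t_0<t_1<\cdots$, so that $s_i(t)=t_j$ on $[t_j,t_{j+1})$. These messages are ordered. Solving (2) gives $z(t_{j+1})=M(t_{j+1}-t_j)z(t_j)$, where

$$M(T)=\begin{pmatrix}e^{-\alpha\mu T}&-\sqrt\rho\,(1-e^{-\alpha\mu T})\\ \sqrt\rho\,(1-e^{-\beta\mu T})&e^{-\beta\mu T}\end{pmatrix}.$$

The limit $M(\infty)$ is $\sqrt\rho$ times a rotation. Choose $t_{j+1}-t_j\ge1$ so large that $\|M(t_{j+1}-t_j)-M(\infty)\|\le2^{-j-2}$. Then $\|z(t_j)\|\ge\|z(0)\|/2$ for all $j$. So the condition $\rho<1$ in Theorems III.3(a) and III.4(b),(c) cannot be relaxed.

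With a constant delay $\tau$, the system has a mode $e^{qt/\tau}$ whenever

$$\Big(1+\frac q{\alpha\mu\tau}\Big)\Big(1+\frac q{\beta\mu\tau}\Big)+\rho e^{-2q}=0.$$

By Hurwitz's theorem, one root tends to $\frac12\ln\rho+\frac{i\pi}2$ as $\tau\to\infty$. If $\rho>1$, every sufficiently long constant delay is therefore destabilizing. If $\rho<1$, this mode decays with exponent $(1+o(1))\ln(1/\rho)/(2\tau)$. Condition (12) admits $\lambda=(1-o(1))\ln(1/\rho)/(2\tau)$, so Theorem III.3(b) is asymptotically sharp for $h=0$ and fixed step sizes.

**General-sum games.** Let each player descend its own $C^2$ cost $f_i$. Assume that $f_i$ has a bounded Hessian, that $\|\nabla^2_{xy}f_i\|\le\ell$, and that $f_i$ is $\mu$-PŁ in that player's variable, with the minimum attained. The proofs of (7) and (8) involve only one player's cost at a time. Hence ordered messages still give convergence to a Nash equilibrium when $\rho<1$.

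Under reordering, no positive threshold remains. For scalar $u$ and $|\phi|\le1/2$, put $\xi=(u-1,\phi)$, $\psi=\frac\pi2\zeta(-\delta\ln\|\xi\|)$, and

$$G(u,\phi)=\tfrac12u^2-\langle\xi,(1-\cos\psi,\ \sin\psi)\rangle,$$

extended periodically in $\phi$. On the support of the perturbation, $G=\frac12+O(\delta)$ and $\nabla G=(\cos\psi,-\sin\psi)+O(\delta)$. For a fixed small $\delta$, the function $G$ is therefore $\frac12$-PŁ, with minimizers $\{u=0\}$. Moreover, $\nabla G(1,0)=(0,-1)$.

Give $x=(u,\theta_1)$ the cost $G(u,\theta_1-\varepsilon\theta_2)$, and give $y=(v,\theta_2)$ the cost $G(v,\theta_2-\varepsilon\theta_1)$. Then $\rho=O(\varepsilon^2)$ is as small as we like. Let $s_1(t)$ be the latest $s\le t$ with $\alpha t-\varepsilon\beta s\in\mathbb Z$, and define $s_2$ symmetrically. These delays are bounded, and

$$x(t)=(1,\alpha t),\qquad y(t)=(1,\beta t)$$

is a solution along which both costs stay $1/2$ above their minima. The zero-sum structure is thus essential to Theorem III.4(a).
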